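# Sharp Sample Size Requirements for Wasserstein Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein covariance matrix summarizes the dependence between several random distributions recorded for each of $n$ subjects. When each distribution is seen through $N$ observations, the available central limit theorem requires $N\gg n^{3/2}$ for Lipschitz densities that are bounded below, and $N\gg n^2$ for general densities on a compact interval. We determine the exact requirements in two settings. First, for equal sample sizes, we find the minimax risk for all $n$ and $N$. The same Gaussian limit is uniformly attainable if and only if $N\gg n^{1/4}/\log n$ and $N\gg n/\log n$, respectively, and there is a corresponding threshold for each order of smoothness. Second, when observations may be allocated unequally, we find the minimax risk under a constraint on the average sample size $\bar N$. The necessary and sufficient conditions then become $\bar N\to\infty$ and $\bar N\gg\log n\,\log\log n$. For general densities, the total number of observations needed thus falls from order $n^3$ to order $n\log n\,\log\log n$.

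## 1. Introduction

Many studies record several probability distributions per subject, such as distributions of correlations in different brain regions, or a country's age-at-death distributions in successive years. Petersen & Müller (2019) introduced the Wasserstein covariance matrix $\Sigma_\oplus$ to describe how such distributions vary together. They estimate each density from at least $N$ observations and form a sample covariance over the $n$ subjects. If the density estimates have expected Wasserstein error $O(b_N)$, their Theorem 1 gives the rate $O_p(n^{-1/2}+b_N)$, with a Gaussian limit when $n^{1/2}b_N\to0$. They report $b_N=N^{-1/3}$ for Lipschitz densities that are bounded below, and $b_N=N^{-1/4}$ without the lower bound (Panaretos & Zemel, 2016). Even $b_N=N^{-1/2}$ would require $N\gg n$.

The effect of small samples within subjects has also been studied for barycenters and regression (Bigot et al., 2018; Zhou & Müller, 2024; Peng et al., 2026). The closest work is that of Bourarach et al. (2026), who consider one distribution per subject and equal sample sizes. They show that the minimax Hilbert–Schmidt risk for the covariance kernel of the quantile process has order $n^{-1/2}+(N\log n)^{-s/2}+N^{-s}$. Here $s=1/2$ for arbitrary distributions, and $s>1$ for densities that are bounded below and have smoothness $s-1$. The entries of $\Sigma_\oplus$ are traces of covariance and cross-covariance operators. The trace is not continuous in the Hilbert–Schmidt norm, so their theorem does not determine the risk for $\Sigma_\oplus$.

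We show that this risk has order $n^{-1/2}+(N\log n)^{-s}+N^{-2s}$, so that the terms due to sampling within subjects are the squares of those for the kernel. We also obtain a necessary and sufficient condition for uniform asymptotic normality. The estimator is the trace of the split-sample Legendre estimator of Bourarach et al. (2026), extended to $p$ components and given its own truncation rule. It is built from the L-moments of Hosking (1990). As in Bourarach et al., the lower bound matches moments in an affine family of distributions. This technique goes back to Lepski et al. (1999) and Cai & Low (2011), and was used for binomial mixtures by Vinayak et al. (2019).

We then show that equal sample sizes are far from optimal. Writing $\Sigma_\oplus$ as an integral of nested expectations allows a few subjects with large samples to correct the bias for all the others. We find the minimax risk over all allocations of a given total, including its iterated logarithm. The construction adds a threshold to the antithetic multilevel differences of Bujok et al. (2015) and Giles & Goda (2019); without the threshold, their standard analysis loses a squared logarithm (Giles, 2015). Scalar nested expectations with kinks are the subject of recent preprints by Dewasurendra (2026a,b). Their texts were not available to us, and we claim no priority for the scalar versions of our multilevel bounds. All proofs are in the Supplementary Material that follows the Discussion.

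## 2. Wasserstein Covariance

### 2.1 Sampling Model and Target

Let $\mathfrak F=(\mathfrak F_1,\ldots,\mathfrak F_p)$ be a vector of random distributions on a compact interval, rescaled to $[0,1]$, and let $\Pi$ be its law. Subject $i$ carries an independent copy of $\mathfrak F$, with distribution functions $F_{ij}$ and quantile functions $X_{ij}=F_{ij}^{-1}$. Given these, the observations $W_{ijr}\sim F_{ij}$ $(r=1,\ldots,N_{ij})$ are independent. The array $(N_{ij})$ is nonrandom and is called the design.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, so that the Wasserstein distance is $d_W(F,G)=\|F^{-1}-G^{-1}\|$. With $X^c_{ij}=X_{ij}-EX_{ij}$, the target is
$$(\Sigma_\oplus)_{jk}=E\langle X^c_{1j},X^c_{1k}\rangle .$$
If the distributions were observed, one could use the unbiased oracle estimator
$$\tilde\Sigma_{jk}=\binom n2^{-1}\sum_{i<i'}H_{jk}(i,i'),\qquad H_{jk}(i,i')=\tfrac12\langle X_{ij}-X_{i'j},X_{ik}-X_{i'k}\rangle .$$
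Let $\mathfrak C$ be the zero-mean Gaussian matrix with the same covariance as $(\langle X^c_{1j},X^c_{1k}\rangle)_{j,k}$. It is the limit of $n^{1/2}(\tilde\Sigma-\Sigma_\oplus)$, and also the limit in Theorem 1 of Petersen & Müller (2019).

An estimator $S_n$ is called *uniformly normal* on a set of laws if, for fixed $p$, the bounded Lipschitz distance between the distributions of $n^{1/2}(S_n-\Sigma_\oplus)$ and $\mathfrak C$ tends to zero uniformly on that set.

### 2.2 Expression in Terms of Distribution Functions

Since $F^{-1}(t)=\int_0^11\{F(x)<t\}\,dx$, Fubini's theorem gives
$$\langle F^{-1},G^{-1}\rangle=\frac12\int_0^1(1-F)+\frac12\int_0^1(1-G)-\frac12\Gamma(F,G),\qquad \Gamma(F,G)=\int_0^1\!\!\int_0^1|F(x)-G(y)|\,dx\,dy .$$
The single integrals cancel in $H_{jk}$, and therefore
$$H_{jk}(i,i')=\tfrac14\{\Gamma(F_{ij},F_{i'k})+\Gamma(F_{i'j},F_{ik})-\Gamma(F_{ij},F_{ik})-\Gamma(F_{i'j},F_{i'k})\}.\tag{1}$$
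The only nonlinearity in (1) is the absolute value of a quantity that can be estimated by a sample mean.

### 2.3 Classes of Distributions

Fix $M\ge2$. We use three kinds of classes.

- $\mathcal D_{1/2}$ contains all distributions on $[0,1]$.
- $\mathcal D_1$ contains those supported on an interval on which they have a density $f\ge1/M$.
- For $s=1+k_0+\alpha$, with integer $k_0\ge0$ and $0<\alpha\le1$, $\mathcal D_s$ contains the members of $\mathcal D_1$ for which, on the support, $f,\ldots,f^{(k_0)}$ are bounded by $M$ and $f^{(k_0)}$ is $\alpha$-Hölder with constant $M$.

The supports need not be known. The class for which Petersen & Müller (2019) obtain $b_N=N^{-1/3}$ is contained in $\mathcal D_2$ for suitable $M$.

**Assumption 1.** For some $s\in\{1/2\}\cup[1,\infty)$, the law $\Pi$ belongs to the set $\mathcal P_s$ of laws under which every $\mathfrak F_j\in\mathcal D_s$ almost surely.

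Positive constants $c$ and $C$ depend only on $s$, $M$ and the tuning constant $\gamma$ below. In statements about the Frobenius norm $\|\cdot\|_F$, constants may also depend on $p$. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

## 3. Estimation of Wasserstein Covariance Matrices

### 3.1 Equal Sample Sizes

**Assumption 2.** The design satisfies $\min_{i,j}N_{ij}\ge N\ge2$.

Put $m=\lfloor N/2\rfloor$. Let $\phi_l$ and $\eta_l$ be the orthonormal polynomials, with positive leading coefficients, for the uniform distributions on $[0,1]$ and $\{1,\ldots,m\}$. From an ordered sample $W_{(1)}\le\cdots\le W_{(m)}$, compute
$$\hat X=\sum_{l=0}^K\hat\theta_l\phi_l,\qquad \hat\theta_l=\frac1{m\lambda_l}\sum_{r=1}^m\eta_l(r)W_{(r)},\qquad \lambda_l=\prod_{u=1}^l\Big(\frac{m-u}{m+u}\Big)^{1/2}.$$
The truncation point is
$$K=\lfloor\min\{m/2,\ (m\log\omega)^{1/2}/4\}\rfloor,\qquad \omega=\max(m,n^\gamma),\qquad 0<\gamma\le1/(4s+1).$$
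Thus only an upper bound on $s$ is needed.

Applying this rule to the first $m$ and the next $m$ observations from $F_{ij}$ gives $\hat X'_{ij}$ and $\hat X''_{ij}$. Define
$$\hat\Sigma_{jk}=\binom n2^{-1}\sum_{i<i'}\tfrac14\big\{\langle\hat X'_{ij}-\hat X'_{i'j},\hat X''_{ik}-\hat X''_{i'k}\rangle+\langle\hat X''_{ij}-\hat X''_{i'j},\hat X'_{ik}-\hat X'_{i'k}\rangle\big\}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\ge2$. Put $\rho=(N\log n)^{-s}+N^{-2s}$.*

*(i) For all $j,k$,*
$$\{E(\hat\Sigma_{jk}-\tilde\Sigma_{jk})^2\}^{1/2}\le C(n^{-1/2}N^{-1/8}+\rho).$$

*(ii) If all $N_{ij}=N$, then, with the infimum taken over all estimators,*
$$\inf_{S_n}\sup_{\Pi\in\mathcal P_s}E\|S_n-\Sigma_\oplus\|_F\asymp n^{-1/2}+\rho ,$$
*and $\hat\Sigma$ attains this rate.*

*(iii) If $N\gg n^{1/(2s)}/\log n$, then $\hat\Sigma$ is uniformly normal on $\mathcal P_s$. If this condition fails and all $N_{ij}=N$, then no estimator is uniformly normal on $\mathcal P_s$.*

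The gain over the rate for the kernel arises because the bias of the trace is an inner product of two approximation errors. The next result shows that a better preliminary density estimator could not deliver this gain.

**Proposition 1.** *Let $p=1$, and let $\hat X_1,\ldots,\hat X_n$ be quantile functions on $[0,1]$ obtained by applying one arbitrary rule to each subject's $N$ observations. Put $S_n=(n-1)^{-1}\sum_i\|\hat X_i-n^{-1}\sum_{i'}\hat X_{i'}\|^2$. Then*
$$\sup_{\Pi\in\mathcal P_s}|ES_n-\Sigma_\oplus|\ge cN^{-\min(s,1)}.$$

### 3.2 Unequal Sample Sizes

We now constrain only the total number of observations.

**Assumption 3.** The design satisfies $n^{-1}\sum_{i=1}^nN_{ij}\le\bar N$ $(j=1,\ldots,p)$.

Our design has a base size $m$ and $L$ levels. Every subject supplies at least $m$ observations per component. At level $\ell=1,\ldots,L$ there is a set $G_\ell$ of $n_\ell$ pairs of subjects, who supply $m_\ell=2^\ell m$ observations per component. No subject belongs to two pairs.

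For $A\ge0$, let $g_u(z)=|z|\,1\{|z|>(A/u)^{1/2}\}$. For a set $I$ of observation indices, let $\hat F^I_{ij}$ be the empirical distribution function of $\{W_{ijr}:r\in I\}$. Define $\hat H^I_{jk}(i,i')$ by replacing each $\Gamma(F,G)$ in (1) with
$$\int_0^1\!\!\int_0^1g_{|I|}\{\hat F^I(x)-\hat G^I(y)\}\,dx\,dy.$$
With $I_\ell=\{1,\ldots,2^\ell m\}$, the estimator is
$$\check\Sigma=\binom n2^{-1}\sum_{i<i'}\hat H^{I_0}(i,i')+\sum_{\ell=1}^L\frac1{n_\ell}\sum_{(i,i')\in G_\ell}T_\ell(i,i'),\qquad T_\ell=\hat H^{I_\ell}-\tfrac12\hat H^{I_{\ell-1}}-\tfrac12\hat H^{I_\ell\setminus I_{\ell-1}} .$$

Put $L_0=\lfloor\log_2n\rfloor-1$, and choose the parameters as follows.

- For $s\ge1$, take $A=0$, $L=L_0$, $m=\lfloor\bar N/9\rfloor$ and $n_\ell=\lceil2^{L-5\ell/4}\rceil$.
- For $s=1/2$, take $A=64\log L_0$ and $n_\ell=2^{L-\ell}$. If $\bar N\ge2L_0$, take $L=L_0$ and $m=\lfloor\bar N/(2L_0)\rfloor$. Otherwise take $m=1$ and $L=\lfloor\log_2\{n\bar N/(4L_0)\}\rfloor$.

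**Theorem 2.** *Suppose Assumption 1 holds, $n\ge16$ and $\bar N\ge9$. Put $\Lambda_n=\log n\,\log\log n$ if $s=1/2$, and $\Lambda_n=1$ if $s\ge1$.*

*(i) The design above satisfies Assumption 3, and for all $j,k$,*
$$E(\check\Sigma_{jk}-\tilde\Sigma_{jk})^2\le C\Lambda_n/(n\bar N).$$

*(ii) With the infimum taken over all designs satisfying Assumption 3 and all estimators,*
$$\inf_{(N_{ij}),\,S_n}\ \sup_{\Pi\in\mathcal P_s}E\|S_n-\Sigma_\oplus\|_F\asymp n^{-1/2}(1+\Lambda_n/\bar N)^{1/2},$$
*and $\check\Sigma$ attains this rate.*

*(iii) If $\bar N\gg\Lambda_n$, then $\check\Sigma$ is uniformly normal on $\mathcal P_s$. If this condition fails, no sequence of designs satisfying Assumption 3 admits a uniformly normal estimator on $\mathcal P_s$.*

The lower bounds in both theorems hold for each entry of $\Sigma_\oplus$ separately. They also hold when the distributions are further required to have infinitely differentiable densities that are positive on $[0,1]$.

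## 4. Applications

### 4.1 Sample Size Requirements

Table 1 compares the conditions. Its second column gives the sufficient conditions for the Gaussian limit in Petersen & Müller (2019). Its third gives the conditions for root-$n$ estimation of the kernel in Bourarach et al. (2026). The conditions in the last two columns are necessary and sufficient for uniform normality.

**Table 1.** Numbers of observations per distribution

| Class | Petersen & Müller | Kernel | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| Unrestricted | $N\gg n^2$ | $N\gtrsim n^2/\log n$ | $N\gg n/\log n$ | $\bar N\gg\log n\log\log n$ |
| $\mathcal D_2$ | $N\gg n^{3/2}$ | $N\gtrsim n^{1/2}/\log n$ | $N\gg n^{1/4}/\log n$ | $\bar N\to\infty$ |
| $\mathcal D_s$, $s>1$ | $N\gg n$ if $b_N=N^{-1/2}$ | $N\gtrsim n^{1/s}/\log n$ | $N\gg n^{1/(2s)}/\log n$ | $\bar N\to\infty$ |

The multilevel estimator also applies to unbalanced samples that have already been collected. Let $N_{[1]}\ge\cdots\ge N_{[n]}$ be the ordered values of $\min_jN_{ij}$.

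**Corollary 1.** *If $\min_i\,iN_{[i]}\gg n\log\log n$, there is a uniformly normal estimator on $\mathcal P_{1/2}$.*

### 4.2 Continuously Indexed Distributions

Suppose $\mathfrak F_j=\mathcal F(y_j)$ with $y_j=(j-1)/(p-1)$. Let $\Sigma_\oplus(y,z)$ be the Wasserstein covariance of $\mathcal F(y)$ and $\mathcal F(z)$, and let $\hat\Sigma(y,z)$ be the bilinear interpolant of the matrix $\hat\Sigma$. Our entrywise bounds do not depend on $p$, which gives the following result.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and $\Sigma_\oplus(y,z)$ is Lipschitz in each argument with constant $L_1$. Then*
$$E\int_0^1\!\!\int_0^1\{\hat\Sigma(y,z)-\Sigma_\oplus(y,z)\}^2dy\,dz\le C(n^{-1}+\rho^2+L_1^2p^{-2}).$$

For $\mathcal D_2$, the term $b_N^2=N^{-2/3}$ in Theorem 2 of Petersen & Müller (2019) is thereby replaced by $(N\log n)^{-4}+N^{-8}$.

## 5. Discussion

Smoothness and allocation affect the estimation of $\Sigma_\oplus$ in different ways. With equal sample sizes, each additional derivative lowers the exponent of $n$ in the required sample size. With free allocation, a lower bound on the densities already permits an average sample size that diverges arbitrarily slowly, and further smoothness does not change the rate.

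The necessity statements are uniform over a class, so a particular law may need fewer observations. The constants in our estimators were chosen for the proofs and have not been tuned for finite samples. The estimates need not be nonnegative definite, but projection onto the nonnegative definite matrices cannot increase their Frobenius error. Theorem 2 concerns designs fixed in advance. It does not settle whether choosing a subject's sample size from that subject's own observations could remove the factor $\log\log n$.

## Supplementary Material

### S1. Auxiliary Results

We use three standard facts.

- A U-statistic of order two with kernel $h$ has variance at most $2Eh^2/n$.
- The mean $D$ of $u$ independent variables in $[-1,1]$ satisfies Hoeffding's inequality, $\mathrm{pr}(|D-ED|\ge t)\le2e^{-ut^2/2}$.
- By Jackson's theorem, a function on $[0,1]$ whose $k$th derivative is $\alpha$-Hölder with constant $B$ is within $C_kBK^{-k-\alpha}$, uniformly, of a polynomial of degree $K$, for every $K>k$.

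The oracle has $\mathrm{var}(\tilde\Sigma_{jk})\le C/n$. It differs from $n^{-1}\sum_i\langle X_{ij}^c,X_{ik}^c\rangle$ by a term whose mean absolute value is at most $C/n$. The summands are bounded, so every sequence of laws has a subsequence along which their covariance converges and Lindeberg's theorem applies. Hence $\tilde\Sigma$ is uniformly normal on $\mathcal P_{1/2}$. It follows that part (i) of each theorem implies the upper bound in (ii) and the sufficiency in (iii). For Theorem 1, note that $n^{1/2}\rho\to0$ is equivalent to $N\gg n^{1/(2s)}/\log n$, and that this condition forces $N\to\infty$.

**Lemma 1.** *Let $X$ be the quantile function of a member of $\mathcal D_s$, and let $\theta_l=\langle X,\phi_l\rangle$. For real $J\ge1$ and integer $K\ge0$,*
$$\sum_{l\ge0}\min\{1,l(l+1)/J^2\}\theta_l^2\le3/J,\qquad \sum_{l>K}\theta_l^2\le C(K+1)^{-2s}.$$

*Proof.* Extend $X$ by the value $1$ to the right of $1$, and put $Y(t)=J\int_t^{t+1/J}X$. Then $0\le Y-X\le1$ and $\int_0^1(Y-X)\le1/J$, so $\|Y-X\|^2\le1/J$. Also $0\le Y'\le J$ and $\int_0^1Y'\le1$.

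The Legendre equation $-\{t(1-t)\phi_l'\}'=l(l+1)\phi_l$ and Bessel's inequality give
$$\sum_ll(l+1)\langle Y,\phi_l\rangle^2\le\int_0^1t(1-t)Y'(t)^2dt\le J/4 .$$
Writing $X=(X-Y)+Y$ bounds the first sum in the lemma by $2/J+1/(2J)$.

Taking $J=K+1$ gives the second claim for $s=1/2$. For $s=1$, $X$ is $M$-Lipschitz. For $s>1$, repeated differentiation of $X'=1/f(X)$ shows that $X^{(k_0+1)}$ is $\alpha$-Hölder with constant $C$. Jackson's theorem applies in both cases, and $\|X\|\le1$ covers the remaining small values of $K$. ∎

The eigenvalue calculation in the next proof is that for the Bernstein–Durrmeyer operator (Derriennic, 1981), also used by Bourarach et al. (2026).

**Lemma 2.** *For a sample of size $m$ from any distribution on $[0,1]$, and $K\le m/2$,*
$$E\hat\theta_l=\theta_l\quad(l<m),\qquad\sum_{l\le K}\mathrm{var}(\hat\theta_l)\le3m^{-1/2}e^{4K^2/m}.$$

*Proof.* Let $R$ be uniform on $\{1,\ldots,m\}$ and, given $R$, let $U$ be $\mathrm{Beta}(R,m-R+1)$. Then $U$ is uniform, and $R-1$ given $U$ is binomial with parameters $m-1$ and $U$. Moreover $EW_{(r)}=E\{X(U)\mid R=r\}$.

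For $l<m$, both $E(U^l\mid R)$ and $E(R^l\mid U)$ are polynomials of degree $l$. Their leading coefficients are $\prod_{u=1}^l(m+u)^{-1}$ and $\prod_{u=1}^l(m-u)$. Orthogonality to polynomials of lower degree therefore gives
$$E\{\eta_l(R)\mid U\}=c_l\phi_l(U),\qquad E\{\phi_l(U)\mid R\}=c_l\eta_l(R),\qquad c_l=E\{\eta_l(R)\phi_l(U)\}.$$
Comparing leading coefficients shows that $c_l=\lambda_l$. Thus $E\hat\theta_l=\lambda_l^{-1}E\{\eta_l(R)X(U)\}=\theta_l$.

Parseval's identity on $\{1,\ldots,m\}$ gives $\sum_{l<m}\lambda_l^2\hat\theta_l^2=m^{-1}\sum_rW_{(r)}^2$, which has mean $\|X\|^2$. Setting $\lambda_l=0$ for $l\ge m$, we obtain
$$\sum_{l<m}\lambda_l^2\,\mathrm{var}(\hat\theta_l)=\sum_{l\ge0}(1-\lambda_l^2)\theta_l^2\le3m^{-1/2}.$$
The inequality follows from $1-\lambda_l^2\le\min\{1,l(l+1)/m\}$ and Lemma 1. Finally, $\lambda_l$ decreases in $l$, and
$$\lambda_K^{-2}=\prod_{u=1}^K\{1+2u/(m-u)\}\le e^{2K(K+1)/m}\le e^{4K^2/m}.\qquad∎$$

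**Lemma 3.** *Let $D'$ and $D''$ be independent, each the mean of $u$ independent copies of a variable in $[-1,1]$ with expectation $d$. Put*
$$\tau=(A/u)^{1/2},\qquad T=g_{2u}\{(D'+D'')/2\}-\{g_u(D')+g_u(D'')\}/2.$$
*Then*
$$uET^2\le C(A+1)\{1(\tau/4<|d|<2\tau)+e^{-A/64}\}.$$
*If $A=0$, then also $uET^2\le Ce^{-ud^2/4}$.*

*Proof.* Let $Z=\max(|D'-d|,|D''-d|)$. Hoeffding's inequality gives $\mathrm{pr}(Z\ge t)\le4e^{-ut^2/2}$, and so $EZ^4\le C/u^2$.

Thresholding lowers each absolute value by at most $\tau$. Also
$$0\le(|D'|+|D''|)/2-|D'+D''|/2\le Z.$$
Hence $|T|\le\tau+Z$, and the Cauchy–Schwarz inequality gives $uET^2\le C(A+1)\,\mathrm{pr}(T\ne0)^{1/2}$.

If $|d|+Z\le\tau/2$, all three terms of $T$ vanish. If $|d|-Z>\tau$, all three arguments have the same sign and exceed their thresholds in absolute value, so again $T=0$. Consequently, when $|d|\le\tau/4$ or $|d|\ge2\tau$,
$$\mathrm{pr}(T\neq0)\le\mathrm{pr}(Z\ge\tau/4)\le4e^{-A/32}.$$
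When $A=0$, the event $T\ne0$ implies $Z\ge|d|$, which gives the second bound. ∎

In the next lemma, $V=(\Sigma_\oplus)_{11}$ and $\Phi$ is the standard normal distribution function.

**Lemma 4.** *Let $\Pi^+$ and $\Pi^-$ be laws in $\mathcal P_s$ whose values of $V$ differ by at least $\Delta$. Let $d_{TV}$ be the total variation distance between the corresponding distributions of the data.*

*(a) Every estimator of $V$ has mean absolute error at least $\Delta(1-d_{TV})/2$ under one of the two laws.*

*(b) Suppose a uniformly normal estimator exists. Suppose also that, along a subsequence, $n^{1/2}\Delta\ge\kappa$ and $\mathrm{var}(\mathfrak C_{11})\le v^2$ under both laws, for constants $\kappa,v>0$. Then $\liminf d_{TV}\ge2\Phi\{\kappa/(2v)\}-1$ along that subsequence.*

*Proof.* For (a), the two errors sum to at least $\Delta$. Integrate this inequality against the minimum of the two data distributions.

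For (b), consider the event that the estimate of $V$ exceeds the midpoint of the two values. By uniform normality, its probability has lower limit at least $\Phi\{\kappa/(2v)\}$ under the law with the larger value. Under the other law, its upper limit is at most $1-\Phi\{\kappa/(2v)\}$. ∎

### S2. Proof of Theorem 1(i)

Let $P_K$ be the orthogonal projection onto polynomials of degree at most $K$. Write $Y_j=X_{1j}-X_{2j}$, and define $Y_j'$ and $Y_j''$ likewise from $\hat X'$ and $\hat X''$. Then $\hat\Sigma_{jk}-\tilde\Sigma_{jk}$ is a U-statistic with kernel
$$h=\tfrac14(\langle Y_j',Y_k''\rangle+\langle Y_j'',Y_k'\rangle)-\tfrac12\langle Y_j,Y_k\rangle .$$
Given the distributions, $Y_j'$ and $Y_k''$ are independent, even when $j=k$. By Lemma 2 their means are $P_KY_j$ and $P_KY_k$. Therefore, by Lemma 1,
$$|Eh|=\tfrac12|E\langle Y_j-P_KY_j,Y_k-P_KY_k\rangle|\le C(K+1)^{-2s}\le C\rho .$$
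The last step uses $K+1\ge\min\{m/2,(\gamma m\log n)^{1/2}/4\}$ and $m\ge N/3$.

The same inequality gives $K+1\ge cm^{1/2}$. Since $e^{4K^2/m}\le\omega^{1/4}$, Lemmas 1 and 2 bound the conditional means of $\|Y_j'-Y_j\|^2$ and $\|Y_k''-Y_k\|^2$ by $Cv$, where $v=m^{-1/2}\omega^{1/4}$. Now expand
$$\langle Y_j',Y_k''\rangle-\langle Y_j,Y_k\rangle=\langle Y_j'-Y_j,Y_k\rangle+\langle Y_j,Y_k''-Y_k\rangle+\langle Y_j'-Y_j,Y_k''-Y_k\rangle .$$
Conditional independence and $\|Y_j\|\le1$ give $Eh^2\le C(v+v^2)$. The variance of the U-statistic is thus at most $C(v+v^2)/n$.

If $m\ge n^\gamma$, then $v=m^{-1/4}$ and the variance is at most $Cn^{-1}N^{-1/4}$. If $m<n^\gamma$, then $v\le n^{\gamma/4}$ and the variance is at most
$$Cn^{\gamma/2-1}\le Cn^{-4s\gamma}\le Cm^{-4s}\le C\rho^2.\qquad∎$$

### S3. Proof of Theorem 2(i)

*The design.* In every case $L\le L_0$ and $2\sum_\ell n_\ell<2^{L+1}\le n$, so there are enough subjects. The number of observations per component is at most $nm+2\sum_\ell n_\ell m_\ell$.

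For $s\ge1$, this number is at most
$$nm+2m\sum_{\ell=1}^L(2^{L-\ell/4}+2^\ell)\le9nm\le n\bar N.$$
For $s=1/2$ it is at most $nm+mL2^{L+1}$. This is bounded by $nm(1+L_0)\le n\bar N$ when $\bar N\ge2L_0$, and by $n+n\bar N/2\le n\bar N$ otherwise.

The choices also give $m2^L\ge cn\bar N$ for $s\ge1$, and $m2^L\ge cn\bar N/\log n$ for $s=1/2$. It therefore suffices to prove
$$E(\check\Sigma_{jk}-\tilde\Sigma_{jk})^2\le C(A+1)/(m2^L).\tag{2}$$

*Bias and base level.* Condition on the distributions, and fix one of the four terms in (1) and a point $(x,y)$. Then $D=\hat F^I(x)-\hat G^I(y)$ is a mean of $|I|$ independent and identically distributed variables in $[-1,1]$, with expectation $d=F(x)-G(y)$. This remains true when $\hat F^I$ and $\hat G^I$ come from the same sample.

Since $|g_{|I|}(D)-|d||\le(A/|I|)^{1/2}+|D-d|$, Jensen's inequality over the four terms and over $(x,y)$ gives
$$E(\hat H^I_{jk}-H_{jk})^2\le2(A+1)/|I| .$$
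The expectations of the $T_\ell$ telescope, so $E\check\Sigma=E\hat H^{I_L}$. The squared bias is therefore at most $2(A+1)/(m2^L)$. The U-statistic with kernel $\hat H^{I_0}_{jk}-H_{jk}$ has variance at most $4(A+1)/(mn)$.

The correction terms involve disjoint pairs, so their sum has variance at most $\sum_\ell E(T_\ell)_{jk}^2/n_\ell$. By the triangle inequality in mean square, (2) follows once this sum is bounded by its right-hand side.

*Corrections for $s=1/2$.* Apply Lemma 3 with $u=m_{\ell-1}$. Successive thresholds have ratio $2^{1/2}$, so for fixed $d$ the indicator in the lemma is nonzero at no more than six levels. Also $Le^{-A/64}=L/L_0\le1$. Thus $\sum_\ell m_\ell ET^2\le C(A+1)$ for every $d$.

All pairs of subjects have the same law. Jensen's inequality and integration over $(x,y)$ and the distributions therefore give
$$\sum_\ell m_\ell E(T_\ell)_{jk}^2\le C(A+1).$$
Since $n_\ell m_\ell=m2^L$, this proves (2).

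*Corrections for $s\ge1$.* Here $A=0$. If $F(x)$ and $G(y)$ both lie in $\{0,1\}$, the summands are constant and $T=0$. On the set where $0<F(x)<1$, the substitution $t=F(x)$ and the bound $f\ge1/M$ give
$$\int e^{-u\{F(x)-G(y)\}^2/4}dx\le CMu^{-1/2}.$$
The same holds with the roles of $F$ and $G$ exchanged. Lemma 3 and Jensen's inequality yield $E(T_\ell)_{jk}^2\le Cm_\ell^{-3/2}$. Hence the variance of the corrections is at most $Cm^{-3/2}2^{-L}\sum_\ell2^{-\ell/4}$, which proves (2). ∎

### S4. Two Families for the Lower Bounds

Let $\mathfrak F_2,\ldots,\mathfrak F_p$ be nonrandom, and let $\mathfrak F_1=P_a$ with $a$ drawn from a probability measure $\mu$. Write $V(\mu)$ for the resulting value of $V$. To treat an off-diagonal entry, take $\mathfrak F_2=\mathfrak F_1$ instead; this at most doubles $N$ or $\bar N$.

*The two-point family.* Here $P_a$ puts masses $1/2+a$ and $1/2-a$ at $1$ and $0$. Then $d_W^2(P_a,P_{a'})=|a-a'|$, and
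$$V(\mu)=\frac12\iint|a-a'|\,\mu(da)\mu(da').\tag{3}$$
The two atoms may be replaced by smooth positive densities within Wasserstein distance $\zeta$ of them. This applies a Markov kernel to each observation, so it increases none of the divergences below. It changes $V$ and $\mathrm{var}(\mathfrak C_{11})$ by $O(\zeta)$. As $\zeta$ can be arbitrarily small for each design, all the bounds carry over to smooth positive densities.

*The smooth family.* Let $s\ge1$. Fix an infinitely differentiable $\psi:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[1/4,3/4]$. For $0<h\le1$, let $P_a$ have distribution function
$$F_a(x)=x+\psi(x)\{a+\epsilon h^s\sin(\pi x/h)\}$$
and quantile function $X_a$. The derivatives of $h^s\sin(\pi x/h)$ and the Hölder constant required by $\mathcal D_s$ are bounded uniformly in $h$. We can therefore fix small $a_0,\epsilon_0\in(0,1/24]$ such that, for $|a|\le a_0$ and $0\le\epsilon\le\epsilon_0$, $P_a$ belongs to $\mathcal D_s$ and has density between $1/2$ and $3/2$.

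Since $|F_a(x)-x|\le1/12$, we have $\psi\{X_a(t)\}=1$ for $1/3\le t\le2/3$. When $\epsilon=0$, $X_a(t)=t-a\psi\{X_a(t)\}$, and hence
$$a^2/3\le d_W^2(P_0,P_a)\le a^2.\tag{4}$$

In both families, $dP_a=(1+a\xi)\,dP_0$ with $\int\xi\,dP_0=0$ and $\sigma^2=\int\xi^2dP_0\le C$. In the two-point family $\sigma^2=4$. For a signed measure $\nu$, put
$$p_\nu=\int\prod_{r=1}^N\{1+a\xi(w_r)\}\,\nu(da).$$
If $\nu$ is a probability measure, this is the density of one subject's sample with respect to $P_0^N$. Products of $\xi(w_r)$ over distinct index sets are orthogonal, so
$$\int p_\nu^2\,dP_0^N=\sum_{l=0}^N\binom Nl\sigma^{2l}\Big\{\int a^l\,\nu(da)\Big\}^2.\tag{5}$$
Below, $\delta_a$ is the point mass at $a$. We use without comment that the Kullback–Leibler divergence is additive over subjects, is at most the $\chi^2$ divergence, and is at least $2d_{TV}^2$.

### S5. The Parametric Bound, and Theorem 2 for $s\ge1$

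Use the smooth family with $\epsilon=0$; these distributions also belong to $\mathcal D_{1/2}$. For $0<a\le a_0$ and $0<w\le1/8$, compare the two measures on $\{0,a\}$ that give $a$ the probabilities $1/4$ and $1/4+w$. By (4), their values of $V$ differ by
$$w(1/2-w)\,d_W^2(P_0,P_a)\ge wa^2/8,$$
and $\mathrm{var}(\mathfrak C_{11})\le a^4$ under both.

For a subject with $N$ observations, the $\chi^2$ divergence is
$$w^2\int\frac{(p_{\delta_a}-1)^2}{3/4+p_{\delta_a}/4}\,dP_0^N\le w^2\min\big[8,\ \tfrac43\{(1+\sigma^2a^2)^N-1\}\big]\le Cw^2\min(1,Na^2).$$
Taking $a=a_0$ and $w=cn^{-1/2}$ gives $d_{TV}\le1/2$ for every design. By Lemma 4(a), the minimax risk is always at least $cn^{-1/2}$. This completes Theorem 2(ii) for $s\ge1$.

Now suppose $\bar N\le B$ along a subsequence. The choice $w=ca^{-1}(nB)^{-1/2}$ is admissible for large $n$, and gives $d_{TV}\le1/2$ under Assumption 3. Lemma 4(b) applies with $\kappa=caB^{-1/2}/8$ and $v=a^2$. For small fixed $a$ it would give $\liminf d_{TV}>1/2$, so no uniformly normal estimator exists. This completes Theorem 2(iii) for $s\ge1$. ∎

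### S6. Proof of Theorem 1(ii) and (iii)

Put $q=2\min(N,\lceil\log_2n\rceil)$ and $b=c_0(q/N)^{1/2}$. Choose $c_0$ so small that $2^{1/2}c_0\le a_0$ and $e\sigma^2c_0^2\le1/4$. Then $(b/q)^{2s}\asymp\rho$.

Suppose that two probability measures on $[-b,b]$ have equal moments up to order $q$, and let $\nu$ be their difference. If $q=2N$, then $p_\nu=0$ by (5). Otherwise, (5) and $\binom Nl\le(eN/l)^l$ give
$$\int p_\nu^2\,dP_0^N\le4\sum_{l>q}(eN\sigma^2b^2/l)^l\le4\sum_{l>q}4^{-l}.$$
The total variation distance for one subject is then at most $2^{-q}\le n^{-2}$. In either case $d_{TV}\le1/n$ for the complete data.

It suffices to find such a pair whose values of $V$ differ by at least $c(b/q)^{2s}$. Indeed, Lemma 4(a) and Section S5 then give (ii). If the condition in (iii) fails, $n^{1/2}\rho$ is bounded away from zero along a subsequence, and Lemma 4(b) with $v=1$ contradicts $d_{TV}\to0$.

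*The case $s=1/2$.* Let $\mathcal E_q$ be the error of best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree $q$. Bernstein's theorem gives $\mathcal E_q\ge c/q$. Lemma 1 of Cai & Low (2011) states that, for even $q$, there are two probability measures on $[-1,1]$ with equal moments up to order $q$ whose first absolute moments differ by $2\mathcal E_q$.

Rescale these to measures $\nu_\pm$ on $[-b,b]$, so that $\Delta_1=\int|a|\,d(\nu_+-\nu_-)\ge cb/q$. Use the two-point family, and put $\Delta_2=V(\nu_+)-V(\nu_-)$. By (3),
$$V\{(\delta_0+\nu_+)/2\}-V\{(\delta_0+\nu_-)/2\}=(\Delta_1+\Delta_2)/4.$$
Either $|\Delta_2|\ge\Delta_1/5$ or $(\Delta_1+\Delta_2)/4\ge\Delta_1/5$. One of these two pairs therefore has the required separation.

*The case $s\ge1$.* Use the smooth family with $\epsilon=\epsilon_0$ and $h=b/(q+1)$. Let $B$ be binomial with parameters $q+1$ and $1/2$. Let $\mu_+$ and $\mu_-$ be the laws of $hB$ given that $B$ is even and odd, respectively. Their moments agree up to order $q$, because differences of order $q+1$ annihilate polynomials of degree $q$.

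The function $G(x)=x+\epsilon h^s\sin(\pi x/h)$ is increasing on the real line and fixes the multiples of $h$. Write $G^{-1}(t)=t+\chi(t)$. Then $\chi$ has period $2h$ and alternates in sign on the intervals between consecutive multiples of $h$. Reflection in the diagonal shows that $|\chi|$ has the same integral over each such interval as $|G(x)-x|$, namely $2\epsilon h^{s+1}/\pi$.

For $1/3\le t\le2/3$ we have $X_a(t)=t-a+\chi(t-a)$. Since $\mu_\pm$ have equal means, the mean quantile functions satisfy
$$|\bar X_+(t)-\bar X_-(t)|=|\chi(t)-\chi(t-h)|\ge|\chi(t)|$$
on this interval. It contains at least $1/(6h)$ complete intervals between consecutive multiples of $h$. Hence $\|\bar X_+-\bar X_-\|\ge\epsilon h^s/(3\pi)$.

For $\mu_0=(\mu_++\mu_-)/2$, it follows that
$$V(\mu_0)-\tfrac12\{V(\mu_+)+V(\mu_-)\}=\tfrac14\|\bar X_+-\bar X_-\|^2\ge ch^{2s}.$$
One of the pairs $(\mu_0,\mu_+)$ and $(\mu_0,\mu_-)$ has the required separation, and both have matching moments. ∎

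### S7. Proof of Theorem 2(ii) and (iii) for $s=1/2$

We perturb the law at about $\log n$ scales at once. Use the two-point family. Put $L=\lceil(\log_2n)/4\rceil+1$, so that $L\ge2$ and $L\log L\asymp\Lambda_n$. With $h_\ell=2^{-\ell-1}$ and $\beta_\ell=(\delta_{h_\ell}+\delta_{-h_\ell})/2$, define
$$\mu_0=\frac{\delta_0}2+\frac1{2L}\sum_{\ell=1}^L\beta_\ell,\qquad\nu=\frac\Delta L\sum_{\ell=1}^L\frac{\beta_\ell-\delta_0}{h_\ell},\qquad\Delta=c_1\Big(\frac{L\log L}{n\bar N}\Big)^{1/2}.$$
Since $h_L/4\ge n^{-1/4}/32$, a small absolute constant $c_1$ ensures that $\Delta\le h_L/4$. Then $\mu_\pm=\mu_0\pm\nu$ are probability measures with $\mu_0/2\le\mu_\pm\le3\mu_0/2$.

*Separation.* We have $\int|a-a'|\,(\beta_\ell-\delta_0)(da)=\max(h_\ell-|a'|,0)$. Using (3) and the atom of $\mu_0$ at zero,
$$V(\mu_+)-V(\mu_-)=2\iint|a-a'|\,\nu(da)\mu_0(da')\ge\Delta .$$

*Divergence.* For a subject with $N\ge1$ observations, define the seminorm $|\nu|_N$ by
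$$|\nu|_N^2=\int p_\nu^2/p_{\mu_0}\,dP_0^N,$$
and put $x_\ell=4Nh_\ell^2$. There are two bounds at each scale. First, $p_{\mu_0}\ge(1+p_{\beta_\ell})/(2L)$ gives
$$|\beta_\ell-\delta_0|_N^2\le4L.$$
Second, $\beta_\ell-\delta_0$ has zero mass and zero mean. Hence $p_{\mu_0}\ge1/2$ and (5) give
$$|\beta_\ell-\delta_0|_N^2\le2\sum_{l\ge2}x_\ell^l/l!\le x_\ell^2e^{x_\ell}.$$
Since $h_\ell^{-1}=2(N/x_\ell)^{1/2}$, the triangle inequality yields
$$|\nu|_N\le\frac{2\Delta N^{1/2}}L\sum_{\ell=1}^L\min\{2(L/x_\ell)^{1/2},\ x_\ell^{1/2}e^{x_\ell/2}\}.$$
Use the first term of the minimum when $x_\ell>x_*=(\log L)/2$, and the second otherwise. The numbers $x_\ell^{1/2}$ are geometric with ratio $1/2$, so the sum is at most
$$4(L/x_*)^{1/2}+2x_*^{1/2}L^{1/4}\le C(L/\log L)^{1/2}.$$
The $\chi^2$ divergence between $p_{\mu_+}$ and $p_{\mu_-}$ is therefore at most
$$8|\nu|_N^2\le C\Delta^2N/(L\log L).$$
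This bound is linear in $N$. Under any design satisfying Assumption 3, the total Kullback–Leibler divergence is thus at most $Cc_1^2$, and $d_{TV}\le1/2$ for small $c_1$. Lemma 4(a) and Section S5 prove (ii).

*Failure of normality.* Let $a$ and $a'$ be independent draws from $\mu_+$, or from $\mu_-$. By Jensen's inequality,
$$\mathrm{var}(\mathfrak C_{11})\le E\,d_W^4(P_a,P_{a'})=E(a-a')^2\le1/L.$$
If $\bar N/\Lambda_n$ is bounded along a subsequence, then $n^{1/2}\Delta\ge\kappa>0$ along it. Lemma 4(b) applies with arbitrarily small $v$ and would give $d_{TV}\to1$, a contradiction. This proves (iii). ∎

### S8. Proofs of Proposition 1 and the Corollaries

*Proof of Proposition 1.* Use the two-point family if $s=1/2$, and the smooth family with $\epsilon=0$ otherwise. Let $\beta$ be the supremum in the proposition. Under $P_a$, let $\hat X_1$ have mean $e_a$, and put $v_a=E\|\hat X_1-e_a\|^2$. Taking $\mu=\delta_a$ shows that $v_a\le\beta$.

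Let $b=c_0N^{-1/2}$, with $c_0$ as in Section S6. Under $\mu=(\delta_0+\delta_b)/2$,
$$ES_n=\|e_b-e_0\|^2/4+(v_0+v_b)/2,\qquad V=d_W^2(P_0,P_b)/4.$$
Hence $d_W^2(P_0,P_b)\le\|e_b-e_0\|^2+8\beta$. The Cauchy–Schwarz inequality gives
$$\|e_b-e_0\|^2\le v_0\{(1+\sigma^2b^2)^N-1\}\le\beta.$$
Thus $9\beta\ge d_W^2(P_0,P_b)$. This equals $b$ in the two-point family, and is at least $b^2/3$ in the smooth family by (4). ∎

*Proof of Corollary 1.* Take $m=\lfloor\min_i iN_{[i]}/(2n)\rfloor$, $L=L_0$, $A=64\log L_0$ and $n_\ell=2^{L-\ell}$. Fill the levels from $L$ downwards with subjects in decreasing order of sample size. A subject at level $\ell$ has rank less than $2^{L-\ell+2}\le2n2^{-\ell}$, and so has at least $2^\ell m$ observations per component. Every subject has at least $m$. The proof of (2) applies, and its right-hand side is at most $C\log\log n/(mn)=o(1/n)$. ∎

*Proof of Corollary 2.* At each $(y,z)$, the interpolant is a convex combination of four entries of $\hat\Sigma$. Each has mean squared error at most $C(n^{-1}+\rho^2)$ by Theorem 1(i) and the variance bound for the oracle. Their targets lie within $2L_1/(p-1)$ of $\Sigma_\oplus(y,z)$. ∎

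## References

Bigot, J., Gouet, R., Klein, T. & López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Statist.* **12**, 2253–89.

Bourarach, N., Heck, G. & Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Bujok, K., Hambly, B. M. & Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.* **17**, 579–604.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–41.

Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31**, 325–43.

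Dewasurendra, P. (2026a). When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, doi:10.5281/zenodo.25687000.

Dewasurendra, P. (2026b). The price of a kink: optimal estimation of nested expectations. Preprint, doi:10.5281/zenodo.25747611.

Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numer.* **24**, 259–328.

Giles, M. B. & Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statist. Comput.* **29**, 739–51.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. R. Statist. Soc.* B **52**, 105–24.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113**, 221–53.

Panaretos, V. M. & Zemel, Y. (2016). Amplitude and phase variation of point processes. *Ann. Statist.* **44**, 771–812.

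Peng, J., Stijven, F., Wang, L. & Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A. & Müller, H.-G. (2019). Wasserstein covariance for multiple random densities. *Biometrika* **106**, 339–51.

Vinayak, R. K., Kong, W., Valiant, G. & Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Zhou, Y. & Müller, H.-G. (2024). Wasserstein regression with empirical measures and density estimation for sparse data. *Biometrics* **80**.
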